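# An approximation scheme for coupled capacitated lot-sizing problems and fixed-charge flows of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacitated lot-sizing problems in which several single-item problems are linked by shared setups, a shared capacity or successive echelons. All bounds and costs may vary with time. These are flow problems with nondecreasing arc costs on networks of small treewidth. We give a quasi-polynomial time approximation scheme for every flow problem of this kind. Capacities and demands are met exactly, and only the cost is approximated. For fixed treewidth and accuracy, the running time on a network with $m$ arcs is $m^{O(\log m)}$ times a polynomial in the input size. It remains quasi-polynomial when the treewidth is polylogarithmic. The same algorithm enforces range consistency up to a factor $1+\varepsilon$ on any fixed number of cost bounds. We also show that two echelons in series, unlike one, admit no fully polynomial scheme unless P = NP.

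## 1. Introduction

German, Cambazard, Gayon and Penz [1] introduced the global constraint LotSizing for the capacitated single-item lot-sizing problem. They filter it by dynamic programming (DP) over inventory levels. When there are too many levels, they split the horizon into sub-problems and combine lower bounds, with no guarantee on the loss. They propose multi-item and multi-echelon models, built from several such constraints, as the next step.

This paper shows that a conjunction of such constraints can be filtered as a whole, with an arbitrarily small loss and without enumerating inventory levels. We also split the horizon. For each sub-problem we keep a short list of slightly over-equipped setup plans, which together reach exactly every boundary state that a cheap plan can reach. The argument only uses the fact that sub-problems have small boundaries, so it applies to all networks of bounded treewidth.

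**The coupled lot-sizing problem.** There are $L$ stocking points and $T$ periods. Each point has demands, holding costs, and lower and upper bounds on its inventory. It is supplied by production or by transfers from other points. Each production or transfer has lower and upper bounds, a unit cost and a setup cost. The productions of a period may also share a setup and a capacity. As in [1], the production, holding, setup and total costs each have their own upper bound.

For one stocking point, approximation schemes round the costs and keep the best inventory for each rounded cost. With two points, exponentially many inventory vectors of equal cost can be incomparable. Rounding the inventories does not help directly, since a shortfall of one unit may be impossible to repair cheaply. This is the difficulty we address.

**Literature review.** The single-item problem is NP-hard [2] and has a fully polynomial time approximation scheme (FPTAS) [3, 4]. Polynomial algorithms for capacitated serial systems, such as [5], assume a stationary production capacity. With inventory bounds, two levels are already NP-hard [6]. Li [7] gives a 10-approximation for any number of items sharing setups and a time-varying capacity. Filtering with a tolerance on the cost bound is due to Sellmann [8], who studied the knapsack constraint.

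Fixed-charge flow between two terminals has an FPTAS on series-parallel networks [9]. On general digraphs it is as hard to approximate as Label Cover [10]. It contains Steiner Forest, through exponentially large supplies and demands [11]. For this undirected and uncapacitated special case, Bateni, Hajiaghayi and Marx [12] gave a polynomial time approximation scheme on graphs of bounded treewidth, and Feldmann and Lampis [13] gave a faster one. We know of no earlier approximation scheme, even a quasi-polynomial one, for two echelons with time-varying capacities or for capacitated fixed-charge flow at treewidth three.

Three of our ingredients have precedents. Buying short paths at every node of a shallow decomposition is used in [13], which is the closest work in technique. The largest quantity obtainable within a budget is the basic object of [3]. Averaging over the distance layers of a residual graph is classical [14]. The new step is Theorem 1: if the flow through a boundary cannot be increased cheaply, then its value is close to one of a few numbers that do not depend on the solution.

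Section 2 gives the flow model and defines sub-problems. Section 3 proves that few plans cover a sub-problem. Section 4 derives the filtering algorithm and the main result, Theorem 3. Section 5 proves hardness for two echelons.

## 2. Preliminaries

### 2.1. Flow formulation

We denote the general problem by $(F)$.

**Parameters**

- $G=(V,E)$: a digraph with $m\ge 2$ arcs, without loops or isolated vertices.
- A tree decomposition of width $w$ of the underlying undirected graph.
- $b_v\in\mathbb Z$: the balance of vertex $v$.
- $\underline u_e\le\overline u_e$: integer bounds on arc $e$.
- $c^j_e:[\underline u_e,\overline u_e]\cap\mathbb Z\to\mathbb N$ for $j=1,\dots,q$: nondecreasing cost functions, computable in polynomial time.
- $C_1,\dots,C_q\in\mathbb N$: cost bounds.

**Variables**

- $x_e\in[\underline u_e,\overline u_e]\cap\mathbb Z$: the quantity on arc $e$.

Such a vector $x$ is a *flow* if outflow minus inflow equals $b_v$ at every vertex. We put $c^j(x)=\sum_e c^j_e(x_e)$ and $U=\max\{2,\max_e(\overline u_e-\underline u_e)\}$. The binary input size is $N$, and logarithms are in base 2.

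**Definition 1.** An *$\varepsilon$-support* is a flow $x$ with $c^j(x)\le(1+\varepsilon)C_j$ for all $j$.

Range consistency keeps exactly the values that occur in a $0$-support.

### 2.2. Lot-sizing systems as flows

Create a vertex $(i,t)$ for each point $i$ and period $t$, whose balance is minus its demand. Add a source that supplies the total demand. Inventories are arcs $(i,t)\to(i,t+1)$, transfers are arcs $(i,t)\to(i',t)$, and productions are arcs from the source. If the productions of period $t$ share a setup or a capacity, they start instead from a vertex $o_t$. The arc from the source to $o_t$ then carries the shared data.

The four costs of [1] give $q=4$. The bags formed by the source, $o_t$ and all vertices $(i,t)$, $(i,t+1)$ give $w=O(L)$. If the transfer links form a forest, one may also decompose along that forest and obtain $w=O(T)$.

### 2.3. Reduction to unit setups

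Fix $\varepsilon\in(0,1]$. As in [1], we translate the variables so that all lower bounds are zero. The translated cost functions remain nonnegative and nondecreasing.

Let $u_e$ be the largest value of arc $e$ such that $c^j_e(u_e)\le C_j$ for all $j$. If no such value exists, there is no $0$-support and we stop. Otherwise we take $u_e$ as the capacity, which removes no $0$-support. If $C_j=0$, then $c^j$ now vanishes identically and we may set $C_j=1$.

Let $K=\lceil 2m/\varepsilon\rceil$. Replace each arc $e$ by a directed path of $qK$ arcs $a=(e,j,i)$, where $1\le j\le q$ and $1\le i\le K$. The new vertices have balance zero. Arc $a$ has *type* $j$, capacity $u_a=u_e$ and *threshold*
$$\theta_a=\max\{\xi\in\{0,\dots,u_e\}: c^j_e(\xi)<iC_j/K\},$$
with $\theta_a=-1$ if this set is empty. All these numbers are found by binary search. Let $A$ be the new arc set and $n=|A|=qKm$. The flows of the two networks are in bijection.

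A vector $x$ *sets up* the arcs of $Y(x)=\{a:x_a>\theta_a\}$. For $Y\subseteq A$, let $\kappa(Y)\in\mathbb N^q$ count the arcs of each type in $Y$. We write $\kappa(x)=\kappa(Y(x))$.

**Lemma 1.** *Every $0$-support satisfies $\kappa_j(x)\le K$ for all $j$. Every flow with $\kappa_j(x)\le(1+\varepsilon/2)K$ for all $j$ is an $\varepsilon$-support.*

*Proof.* On the path of $e$, exactly $\lfloor Kc^j_e(x_e)/C_j\rfloor$ arcs of type $j$ are set up. Hence $\kappa_j(x)\le Kc^j(x)/C_j\le\kappa_j(x)+m$. Both claims follow, since $m\le\varepsilon K/2$. ∎

### 2.4. Sub-problems

A *sub-problem* is a nonempty set $P\subseteq A$. Let $V(P)$ be the set of ends of its arcs. Its *boundary* $\partial P$ consists of the vertices of $V(P)$ that also meet an arc outside $P$. Its *interior* is $P^\circ=V(P)\setminus\partial P$. For lot-sizing, the typical sub-problem is a time window.

A *hierarchy* is a rooted binary tree of sub-problems. Its root is $A$, its leaves are the single arcs, and every non-leaf node is the disjoint union of its two children.

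**Lemma 2.** *For any $a_0\in A$, one can build in polynomial time a hierarchy of height $h=O(\log n)$ in which all boundaries have at most $W=O(w)$ vertices and the children of the root are $A\setminus\{a_0\}$ and $\{a_0\}$.*

*Proof.* By [15], the given decomposition of $G$ can be turned in polynomial time into a rooted binary one of width $O(w)$ and depth $O(\log|V|)$. Assign each arc of $G$ to one node whose bag contains both its ends.

Consider the arcs assigned within the subtree of a node $t$. Split them into those assigned to $t$ and the others. Halve the first set repeatedly, and split the second according to the children of $t$. Each of these sets has its boundary in the bag of $t$. Continue recursively in the children.

Next, replace each arc by its path and halve that path repeatedly. A subpath has at most two boundary vertices. Finally, delete $a_0$ from all sets, which adds at most two vertices to each boundary. Suppress empty and repeated sets, and add the required root. ∎

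We take $W\ge2$. Note that $h\ge\log n$.

**Definition 2.** A *$P$-flow* is a vector $x\in\mathbb Z^P$ with $0\le x\le u$ that satisfies the balances at the vertices of $P^\circ$. Its *profile* $z_x\in\mathbb Z^{\partial P}$ gives its net outflow at each boundary vertex. A *plan* is a set $Y\subseteq P$. It *allows* $x$ if $Y(x)\subseteq Y$. The set of profiles of the $P$-flows allowed by $Y$ is denoted by $Z(P,Y)$.

Thus $Y$ allows $x$ if and only if $x\le u^Y$, where $u^Y_a=u_a$ for $a\in Y$ and $u^Y_a=\theta_a$ otherwise. We write $z(S)=\sum_{v\in S}z_v$, and similarly for other vectors. The arcs of $P$ leaving and entering a vertex set $R$ form $\delta^+_P(R)$ and $\delta^-_P(R)$.

We use three standard facts. First, every $P$-flow satisfies
$$z_x(R\cap\partial P)+b(R\cap P^\circ)=x(\delta^+_P(R))-x(\delta^-_P(R)).\tag{1}$$
In particular, $z_x(\partial P)=-b(P^\circ)$.

Second, suppose that $Y$ allows some $P$-flow. The cut condition for the existence of an integer flow [16] gives
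$$Z(P,Y)=\{z\in\mathbb Z^{\partial P}: z(\partial P)=-b(P^\circ),\ \ z(S)\le\mu_Y(S)\ \ \forall S\subseteq\partial P\},\tag{2}$$
where
$$\mu_Y(S)=\min\{u^Y(\delta^+_P(R))-b(R\cap P^\circ): R\subseteq V(P),\ R\cap\partial P=S\}.$$
Each value $\mu_Y(S)$ is obtained by a minimum cut computation.

Third, flows can be *glued*. Let $P$ be the disjoint union of $P_1$ and $P_2$, and let $x$ be a $P$-flow. Replacing each restriction $x|_{P_i}$ by a $P_i$-flow with the same profile changes no net outflow. The result is a $P$-flow with profile $z_x$.

## 3. Few plans cover a sub-problem

A simple case shows the idea. Suppose that one demand is served from $T$ periods with equal setup costs. Given a plan, open also the unused period of largest capacity $\omega$. This creates a slack of $\omega$. All larger capacities were already in use, so their sum has at most $T+1$ possible values. The other capacities contribute at most $T\omega$. The total capacity of the plan is therefore described, up to the slack, by $O(\log T)$ bits.

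In a network, creating slack may require a whole path of new setups, and exponentially many cuts can be the bottleneck. We show that the conclusion still holds. Throughout this section, we fix a non-leaf node $P$ of the hierarchy and two integers $B,r\ge0$.

### 3.1. Widening a plan

Let $Y\subseteq P$ be a plan and let $x$ be a $P$-flow that it allows. For an integer $\sigma\ge1$, define a residual graph $G_\sigma$ on $V(P)$. Each arc $a\in P$ contributes:

- a forward arc of length $0$ if $x_a+\sigma\le u^Y_a$;
- a forward arc of length $1$ if $u^Y_a<x_a+\sigma\le u_a$;
- a reverse arc of length $0$ if $x_a\ge\sigma$.

For distinct $s,t\in\partial P$, let $\omega_{st}$ be the largest $\sigma$ such that $G_\sigma$ has an $s$–$t$ path of length at most $r$. Put $\omega_{st}=0$ if there is no such $\sigma$. Distances do not decrease with $\sigma$ and $\omega_{st}\le U$, so $\omega_{st}$ is found by binary search.

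Whenever $\omega_{st}>0$, choose a simple $s$–$t$ path $\Pi_{st}$ of length at most $r$ in $G_{\omega_{st}}$. The *widening* $Y^+$ of $(Y,x)$ is obtained by adding to $Y$ the arcs of length $1$ on these paths. Hence
$$|Y^+\setminus Y|\le W^2r.\tag{3}$$

Call $S\subseteq\partial P$ *proper* if $\emptyset\ne S\ne\partial P$. For a proper set, put
$$\omega(S)=\max\{\omega_{st}:s\in S,\ t\in\partial P\setminus S\}.$$

**Lemma 3.** *Let $y$ be a $P$-flow such that $z_y(S)\le z_x(S)+\omega(S)$ for every proper $S$. Then $z_y\in Z(P,Y^+)$.*

*Proof.* Let $S$ be proper, and let $(s,t)$ attain $\omega(S)$. If $\omega(S)>0$, augment $x$ by $\omega(S)$ units along $\Pi_{st}$. In either case we have a $P$-flow allowed by $Y^+$ whose profile has value $z_x(S)+\omega(S)$ on $S$. Therefore $\mu_{Y^+}(S)\ge z_x(S)+\omega(S)\ge z_y(S)$. The profiles $z_y$ and $z_x$ have equal values on $\emptyset$ and on $\partial P$. The claim follows from (2). ∎

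### 3.2. Boundary values are close to a small fixed set

Put
$$\Delta=\left\lfloor\frac{4(W+1)hB}{r+1}\right\rfloor .$$

**Theorem 1.** *There is a set $\Theta$ of at most $2^{(W+4)(2\Delta+1)}$ integers with the following property. For every plan $Y\subseteq P$ with $|Y|\le B$, every $P$-flow $x$ allowed by $Y$ and every proper $S\subseteq\partial P$, some $\vartheta\in\Theta$ satisfies*
$$|z_x(S)-\vartheta|\le n\,\omega(S).$$

*Proof.* For a sub-problem $Q$, a set $S'\subseteq\partial Q$ and a real number $\beta\ge0$, define
$$\Phi(Q,S',\beta)=\max\{z_y(S'): y\text{ is a }Q\text{-flow with }|Y(y)|\le\beta\}$$
whenever such a flow exists. These numbers depend only on the instance. We will approximate $z_x(S)$ by a short sum of such numbers, balances and capacities.

Fix $Y$, $x$ and $S$. Write $\omega=\omega(S)$, and let $z_Q$ be the profile of $x|_Q$.

*Step 1: layers.* For $\lambda=0,\dots,r$, let $R_\lambda$ be the set of vertices at distance at most $\lambda$ from $S$ in $G_{\omega+1}$. By the definition of $\omega(S)$, we have $R_\lambda\cap\partial P=S$. Call $a\in P$ *costly* if it gives a forward arc of length $1$ in $G_{\omega+1}$. No residual arc of length $0$ leaves $R_\lambda$, so:

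- (i) if $a$ enters $R_\lambda$, then $x_a\le\omega$;
- (ii) if $a$ leaves $R_\lambda$, then $u^Y_a\le x_a+\omega$;
- (iii) if $a$ leaves $R_\lambda$ and is not costly, then $u_a\le x_a+\omega$.

A costly arc is not in $Y$. It leaves at most one of the sets $R_\lambda$, because the distance of its head exceeds that of its tail by at most one.

*Step 2: budgets.* We assign a budget $B_Q\ge|Y\cap Q|$ to each node $Q$ in the subtree of $P$. Put $B_P=B$. If $Q$ has parent $Q'$, let $B_Q$ be the smallest of $B_{Q'}/4$, $B_{Q'}/2$ and $B_{Q'}$ that is at least $|Y\cap Q|$. Then
$$B_Q\le B_{Q'}/4+2|Y\cap Q|.$$

Let $\beta_i$ be the sum of the budgets at depth $i$ below $P$. Nodes of equal depth are disjoint, so $\beta_i\le\beta_{i-1}/2+2B$. Since $\beta_0=B$, we get $\beta_i\le4B$ for all $i$. The budgets of the non-leaf nodes therefore sum to at most $4hB$.

*Step 3: choice of a layer.* Call a non-leaf node $Q$ *bad for $\lambda$* if
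$$\Phi(Q,R_\lambda\cap\partial Q,B_Q)>z_Q(R_\lambda\cap\partial Q)+|Q|\,\omega .$$
The left side is defined and is at least $z_Q(R_\lambda\cap\partial Q)$, because $x|_Q$ sets up at most $B_Q$ arcs. We claim that $Q$ is bad for at most $(W+1)B_Q$ values of $\lambda$.

The sets $R_\lambda\cap\partial Q$ are nested, so at most $W+1$ of them are distinct. Fix one of them, say $S'$, and a flow $y$ attaining $\Phi(Q,S',B_Q)$. Consider an index $\lambda$ with $R_\lambda\cap\partial Q=S'$ such that no costly arc of $Y(y)$ leaves $R_\lambda$. For $a\in Q$:

- If $a$ enters $R_\lambda$, then $x_a-y_a\le\omega$ by (i).
- If $a$ leaves $R_\lambda$ and is not costly, then $y_a\le u_a\le x_a+\omega$ by (iii).
- If $a$ leaves $R_\lambda$ and is costly, then $a$ is neither in $Y(y)$ nor in $Y$. Hence $y_a\le\theta_a=u^Y_a\le x_a+\omega$ by (ii).

Apply (1) in $Q$ to $y$ and to $x|_Q$, and subtract. This gives $z_y(S')-z_Q(S')\le|Q|\omega$, so $Q$ is not bad for $\lambda$. Each of the at most $B_Q$ arcs of $Y(y)$ excludes at most one index from this argument. Summing over $S'$ proves the claim.

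By Step 2, there are at most $4(W+1)hB$ bad pairs $(Q,\lambda)$. One of the $r+1$ indices thus has at most $\Delta$ bad nodes. Fix such an index, and write $R=R_\lambda$ and $S_Q=R\cap\partial Q$.

*Step 4: a short description.* Starting at $P$, split every bad node encountered into its two children. This visits at most $2\Delta+1$ nodes. We define an integer $\vartheta_Q$ for each of them such that
$$|z_Q(S_Q)-\vartheta_Q|\le|Q|\,\omega.\tag{4}$$

If $Q$ is neither a single arc nor bad, take $\vartheta_Q=\Phi(Q,S_Q,B_Q)$. Then (4) holds by Step 3.

If $Q=\{a\}$, take $\vartheta_Q=u^Y_a-b(R\cap Q^\circ)$ when $a$ leaves $R$, and $\vartheta_Q=-b(R\cap Q^\circ)$ otherwise. Then (4) follows from (1), (i) and (ii).

If $Q$ is split into $Q_1$ and $Q_2$, sum the net outflows of $x|_Q$ over $S_{Q_1}\cup S_{Q_2}$. This set contains $S_Q$, and its other vertices are interior to $Q$. Hence
$$z_Q(S_Q)=z_{Q_1}(S_{Q_1})+z_{Q_2}(S_{Q_2})-b\big((S_{Q_1}\cup S_{Q_2})\setminus\partial Q\big).$$
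Define $\vartheta_Q$ from $\vartheta_{Q_1}$ and $\vartheta_{Q_2}$ by the same formula. Then (4) holds by induction.

Now list the visited nodes in preorder, and record for each of them:

- whether it is split, an unsplit non-leaf, an arc of $Y$, or an arc outside $Y$ (2 bits);
- which of the three budgets of Step 2 it received (2 bits);
- the set $S_Q$ or, for a single arc, the ends that lie in $R$ ($W$ bits).

Given the instance, the hierarchy, $P$ and $B$, this record determines $\vartheta_P$. The record is self-delimiting, so it can be padded to exactly $(W+4)(2\Delta+1)$ bits. Let $\Theta$ be the set of values $\vartheta_P$ obtained from all triples $(Y,x,S)$. It has the stated size. Since $S_P=S$, inequality (4) for $Q=P$ completes the proof. ∎

The algorithm never computes $\Phi$ or $\Theta$. They only serve to bound the number of plans it keeps.

### 3.3. Combining the boundary values

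**Theorem 2.** *Let $(Y_1,x_1),\dots,(Y_M,x_M)$ be a sequence in which $|Y_i|\le B$ and $Y_i$ allows the $P$-flow $x_i$. Let $Y_i^+$ be the widening of $(Y_i,x_i)$. If $z_{x_j}\notin Z(P,Y_i^+)$ for all $i<j$, then*
$$M\le\Big(2^W\,|\Theta|\,(2+\log U)\,(4nW\cdot W!+1)\Big)^W.$$

*Proof.* Let $p=|\partial P|$. If $p\le1$, all $P$-flows have the same profile and $M\le1$. Suppose that $p\ge2$. The indicator vectors of the proper sets then span $\mathbb R^{\partial P}$.

We give each pair $(Y,x)$ a signature. Scan the proper sets by nondecreasing $\omega(S)$, and keep a set when its indicator vector is independent of those already kept. This yields a basis $S_1,\dots,S_p$. The expansion of any proper $\mathbf 1_S$ in this basis only uses sets with $\omega(S_\ell)\le\omega(S)$. By Cramer's rule, its coefficients have absolute value at most $W!$.

Put $J=W\cdot W!$. For each $\ell$, choose $\vartheta_\ell\in\Theta$ for $S_\ell$ by Theorem 1. If $\omega(S_\ell)=0$, put $\rho_\ell=g_\ell=0$. Otherwise, let $\rho_\ell$ be the largest power of two not exceeding $\omega(S_\ell)$, and put
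$$g_\ell=\big\lfloor J\,(z_x(S_\ell)-\vartheta_\ell)/\rho_\ell\big\rfloor .$$
Then $|g_\ell|\le2nJ$, and $\rho_\ell$ takes at most $2+\log U$ values. The signature is $(S_\ell,\vartheta_\ell,\rho_\ell,g_\ell)_{\ell\le p}$. The number of signatures is at most the claimed bound.

Suppose that $i<j$ have the same signature, and let $\omega_i$ be the function $\omega$ of $(Y_i,x_i)$. For every $\ell$,
$$|z_{x_j}(S_\ell)-z_{x_i}(S_\ell)|\le\rho_\ell/J\le\omega_i(S_\ell)/J.$$
This includes the case $\rho_\ell=0$, where both values equal $\vartheta_\ell$ by Theorem 1. Expanding $\mathbf 1_S$ in the basis gives, for every proper $S$,
$$|z_{x_j}(S)-z_{x_i}(S)|\le p\cdot W!\cdot\omega_i(S)/J\le\omega_i(S).$$
Lemma 3 then gives $z_{x_j}\in Z(P,Y_i^+)$, a contradiction. ∎

**Corollary 1.** *For $\delta\in(0,1]$, there is a family of $n^{O(W^5/\delta)}(2+\log U)^W$ plans, each with at most $(1+\delta)B$ arcs, whose sets $Z(P,\cdot)$ cover the profiles of all $P$-flows that set up at most $B$ arcs.*

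*Proof.* Take $r=\lfloor\delta B/W^2\rfloor$, so that $\Delta=O(W^3h/\delta)$. As long as some such flow $x$ has an uncovered profile, add the widening of $(Y(x),x)$ to the family. Conclude by (3), Theorem 2 and $h=O(\log n)$. ∎

## 4. Filtering the coupled constraints

### 4.1. Dynamic programming over plans

Let $\gamma=\varepsilon/(2qh)$. For a *label* $k\in\{0,\dots,K\}^q$, write $|k|=\sum_jk_j$. We compute a list $\mathcal L(P,k)$ of plans for every non-root node $P$ and every label $k$, from the leaves upward.

For a leaf $\{a\}$, the list of label $0$ is $\{\emptyset\}$ and the list of label $\kappa(\{a\})$ is $\{\{a\}\}$. Its other lists are empty.

If $P$ has children $P_1$ and $P_2$, a *candidate* for $(P,k)$ is a plan $Y_1\cup Y_2$ that allows at least one $P$-flow, where $Y_i\in\mathcal L(P_i,k^i)$ and $k^1+k^2=k$. Algorithm 1 builds the list from the candidates.

> **Algorithm 1:** computing $\mathcal L(P,k)$
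>
> 1. Set $r=\lfloor\gamma|k|/W^2\rfloor$ and $\mathcal L=\emptyset$.
> 2. While some candidate $Y$ has a profile $z\in Z(P,Y)$ outside $\bigcup_{Y'\in\mathcal L}Z(P,Y')$:
>    - compute a $P$-flow $x$ with profile $z$ that $Y$ allows;
>    - add the widening of $(Y,x)$ to $\mathcal L$.
> 3. Return $\mathcal L$.

Let $h_P$ be the height of $P$. The *excess* of a plan over a label is
$$\mathrm{exc}(Y,k)=\sum_j\max\{0,\kappa_j(Y)-k_j\}.$$

**Lemma 4.** *For every non-root node $P$ and every label $k$:*

1. *if $x$ is a $P$-flow with $\kappa(x)=k$, then $z_x\in Z(P,Y)$ for some $Y\in\mathcal L(P,k)$;*
2. *every $Y\in\mathcal L(P,k)$ satisfies $\mathrm{exc}(Y,k)\le\gamma h_P|k|$;*
3. *$|\mathcal L(P,k)|\le\Lambda$, where $\Lambda=2^{O(qW^5h^2/\varepsilon)}(2+\log U)^W$.*

*Proof.* The three claims hold at the leaves. Assume that they hold for the children of $P$.

The excess is subadditive, so every candidate has excess at most $\gamma(h_P-1)|k|$. By (3), widening adds at most $\gamma|k|$ arcs. This proves claim 2.

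Every candidate has at most $|k|+\gamma h|k|\le2|k|$ arcs. The pairs chosen by Algorithm 1 therefore satisfy the hypotheses of Theorem 2 with $B=2|k|$. Since $r+1>\gamma|k|/W^2$,
$$\Delta\le 8(W+1)W^2h/\gamma=16q(W+1)W^2h^2/\varepsilon .$$
Theorems 1 and 2, together with $\log n\le h$, show that the loop stops and give claim 3.

For claim 1, let $k^i=\kappa(x|_{P_i})$. By induction, some $Y_i\in\mathcal L(P_i,k^i)$ allows a flow with the same profile as $x|_{P_i}$. Gluing these flows shows that $Y_1\cup Y_2$ is a candidate and that $z_x\in Z(P,Y_1\cup Y_2)$. This profile is covered when the loop stops. ∎

### 4.2. Finding an uncovered profile

**Lemma 5.** *Given a candidate $Y$ and the current list $\mathcal L$, one can find an uncovered profile of $Z(P,Y)$, or conclude that none exists, in time $(2^W\Lambda)^{O(W)}(nN)^{O(1)}$.*

*Proof.* By (2), whether an integer point of the hyperplane $z(\partial P)=-b(P^\circ)$ is an uncovered profile depends only on the truth values of $H\le2^W(\Lambda+1)$ inequalities $z(S)\le\mu$. Their right-hand sides are integers, computed by minimum cuts.

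Insert these inequalities one at a time. Maintain the patterns of truth values realized by integer points of the hyperplane, with one witness for each pattern. Distinct patterns belong to distinct cells of the arrangement of the hyperplanes $z(S)=\mu+\frac12$, so there are at most $(H+1)^W$ of them.

Testing a pattern is an integer program in at most $W$ variables, with constraints of the form $z(S)\le\mu$ or $z(S)\ge\mu+1$. Kannan's algorithm [17] solves it in time $W^{O(W)}$ times a polynomial in its size. It remains to inspect the final patterns. ∎

### 4.3. Approximate range consistency

**Theorem 3.** *For every instance of $(F)$ and every $\varepsilon\in(0,1]$, one can compute deterministically, in time*
$$2^{O\left(q\,w^6\,\varepsilon^{-1}\log^2(qm/\varepsilon)\right)}\,(\log U)^{O(w^2)}\,N^{O(1)},$$
*a union $\mathcal D_e$ of integer intervals for each arc $e$ such that:*

- *(a) every $0$-support $x$ satisfies $x_e\in\mathcal D_e$;*
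- *(b) every value of $\mathcal D_e$ is taken on $e$ by an $\varepsilon$-support, which can be produced within the same time bound.*

*Proof.* Fix $e$ and let $a_0$ be an arc of its path. Build the hierarchy of Lemma 2 and all the lists.

For every label $k$ and every candidate $Y$ for $(A,k)$, compute the minimum and maximum of $x_{a_0}$ over the flows allowed by $Y$. Every integer between these two values is attained. Indeed, a convex combination of the two extreme flows attains it, and the flow polytope stays integral when $x_{a_0}$ is fixed to an integer. This is the equivalence of bound and range consistency for flows observed in [1]. Let $\mathcal D_e$ be the union of these intervals, translated back by $\underline u_e$.

Let $x$ be a $0$-support. By Lemma 1, $\kappa(x)$ is a label. Apply claim 1 of Lemma 4 to the restrictions of $x$ to $A\setminus\{a_0\}$ and to $\{a_0\}$, and glue the resulting flows. This gives a flow allowed by a candidate for $(A,\kappa(x))$. Its value on $a_0$ is still $x_{a_0}$, since an $\{a_0\}$-flow is determined by its profile. This proves (a).

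By claim 2 of Lemma 4, a candidate $Y$ for $(A,k)$ has excess at most $\gamma h|k|\le\gamma hqK=\varepsilon K/2$. Hence $\kappa_j(Y)\le(1+\varepsilon/2)K$ for all $j$. By Lemma 1, every flow allowed by $Y$ is an $\varepsilon$-support. This proves (b).

There are at most $2n(K+1)^q$ pairs $(P,k)$. Each has at most $(K+1)^q\Lambda^2$ candidates and at most $\Lambda+1$ executions of the loop test. Lemma 5 bounds the cost of the test for one candidate. All other steps are flow or shortest path computations. Finally, $(K+1)^q=2^{O(qh)}$, $h=O(\log(qm/\varepsilon))$ and $W=O(w)$. Repeating the procedure for the $m$ arcs gives the stated time. ∎

### 4.4. Consequences

**Corollary 2.** *Minimum cost flow with nonnegative nondecreasing arc costs, and in particular fixed-charge flow with hard capacities, has a quasi-polynomial time approximation scheme on digraphs given with a tree decomposition of width $(\log N)^{O(1)}$. For fixed $w$ and $\varepsilon$, it runs in time $m^{O(\log m)}N^{O(1)}$.*

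*Proof.* Check that a flow exists, and take $q=1$. Say that a cost bound $C$ *succeeds* if Theorem 3 returns a nonempty set. By (a), the bound $\sum_ec^1_e(\overline u_e)$ succeeds. Bisection finds an integer $C$ that succeeds and such that $C=0$ or $C-1$ fails. By (a), the optimum is at least $C$. By (b), we obtain a flow of cost at most $(1+\varepsilon)C$. ∎

**Corollary 3.** *Consider the coupled lot-sizing problem with a polylogarithmic number of stocking points, or with a forest of transfer links and a polylogarithmic horizon. For fixed $\varepsilon$, a feasible solution of cost at most $1+\varepsilon$ times the optimum can be found in quasi-polynomial time when only the total cost is considered. Under separate bounds on the four costs, all production, transfer, inventory and setup variables can be filtered in quasi-polynomial time with guarantees (a) and (b).*

*Proof.* Apply Corollary 2 and Theorem 3 to the network of Section 2.2. Only the setup variables need a comment. Fixing one to $0$ forces its arc to zero, and fixing it to $1$ makes its setup cost constant. Each case is trivially infeasible or is an instance of $(F)$, so each value is tested by at most one call to Theorem 3. ∎

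## 5. Complexity of two echelons in series

The fully polynomial schemes for one stocking point cannot be extended to two. Consider a system in which production enters an upstream stock, transfers move it to a downstream stock, and all demand is downstream. There are no lower bounds, inventory capacities, unit costs or holding costs. Every setup cost is $0$ or $1$.

**Theorem 4.** *This problem has no FPTAS unless P = NP. Under the Exponential Time Hypothesis, it has no $(1+\varepsilon)$-approximation running in time $f(\varepsilon)N^{o(1/\varepsilon)}$, for any function $f$.*

*Proof.* Take a Subset Sum instance with $\nu$ positive integers of sum $M_0$ and a target $\tau\in[0,M_0]$. Split the integers into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $a_{j1}<a_{j2}<\cdots$ be the subset sums of group $j$. Put $M_j=(4k+2)^jM_0$ and $\Sigma_j=M_1+\dots+M_j$.

The horizon consists of $k$ blocks and one final period. Block $j$ has one period for each $a_{ji}$, in increasing order. In that period, the production capacity is $M_j+a_{ji}$ and the transfer capacity is $M_j-a_{ji}$. Both setups cost $1$.

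Within a block, demand occurs only in the last period. The cumulative demand at the end of block $j$ is $\Sigma_j-M_0$ for $j<k$, and $\Sigma_k-\tau$ for $j=k$. The final period has demand $2\tau$, no production, and a free transfer of capacity $2\tau$.

If $\sum_ja_{j,i_j}=\tau$, produce and transfer at full capacity in period $i_j$ of each block $j$. Transfer the remaining $2\tau$ units in the final period. This solution is feasible and costs $2k$.

Conversely, consider a solution of cost at most $2k$. By the end of block $j$, cumulative production and cumulative transfer are both at least $M_j-M_0$. Before block $j$, each of them is at most
$$2k(M_{j-1}+M_0)\le4kM_{j-1}<M_j-M_0.$$
Every block therefore contains a production and a transfer, and hence exactly one of each. Let $i_j$ and $i'_j$ be their positions. We have $i_j\le i'_j$, since otherwise the cumulative transfer at the end of block $j$ would be bounded by the production of the earlier blocks.

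The total demand $\Sigma_k+\tau$ gives $\sum_ja_{j,i_j}\ge\tau$. The cumulative demand at the end of block $k$ gives $\sum_ja_{j,i'_j}\le\tau$. Since $a_{j,i_j}\le a_{j,i'_j}$, both sums equal $\tau$.

A $(1+\varepsilon)$-approximation with $\varepsilon=1/(2k+1)$ thus decides the Subset Sum instance. For $k=\nu$ the construction is polynomial, which proves the first claim.

For constant $k$, the construction has size $2^{\nu/k}$ times a polynomial. An algorithm as in the second claim would then solve Subset Sum in time $2^{\delta\nu}$ times a polynomial, for every $\delta>0$. The textbook reduction from 3-SAT uses a number of integers linear in the number of variables and clauses. With the sparsification lemma [18], this contradicts the hypothesis. ∎

## 6. Conclusion

We have shown that a few additional setups let a short list of plans cover every boundary state of a sub-problem. This gives a quasi-polynomial approximation scheme, with exact capacities, for flows with nondecreasing costs on networks of bounded treewidth. It also gives filtering of guaranteed strength for the multi-item and multi-echelon models proposed in [1].

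The result has limits. The exponents are large, and we make no claim about practical speed. Assembly structures and the side constraints of [1] are not covered. With time-varying holes in the production domains, feasibility alone contains Subset Sum.

The main open question is whether a polynomial time scheme exists for fixed treewidth and fixed $\varepsilon$, which Theorem 4 does not exclude. By Corollary 1, covering families of polynomial size exist. The additional logarithm in our exponent comes from dividing the error among the levels of the hierarchy.
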